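# How Small Can a Valid Credal Set Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credal predictor reports a set of class distributions for each input. It is valid if this set contains the true conditional distribution with probability $1-\alpha$, whatever the data distribution. For two classes, Barber (2020) determined how small valid sets learned from ordinary labels can be. We answer the question for any number $K$ of classes. When the inputs have no atoms, cutting the simplex with one random half-space is asymptotically optimal for volume, interval width, entropy gap and many other measures of size. For volume, we evaluate the optimum by a water-filling formula and extend the formula to every sample size. For a natural class of label-noise models, $\Theta(K^2/\log K)$ observations are necessary and sufficient to certify sets within a constant factor of the optimal volume.

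## 1 Introduction

A probabilistic classifier estimates the distribution of the label given the input, but does not say how far that estimate can be trusted. Credal predictors address this by returning a convex set of distributions. They are built, for example, from ensembles or from likelihood thresholds (Löhr et al., 2025; Hofman et al., 2026). They are commonly judged by whether the set contains the true conditional distribution, and by how large it is.

The first criterion is difficult to guarantee. Ordinary data carry one label per input, so the object to be covered is never observed. For binary labels, Barber (2020) showed that a distribution-free guarantee forces a length that does not vanish with the sample size, and she computed this length exactly. With many classes, the shape of the set becomes part of the problem. To our knowledge, the best shape, the smallest size and the required amount of data were all unknown.

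**Contributions.** We determine the exact limiting size of valid credal sets for every $K$ and a broad family of size measures. One procedure attains it for all distributions (Theorem 1). For volume, we evaluate the optimum at each input up to a factor $O(K^2)$, while the optimum itself can be exponentially small (Theorem 2). When the sorted class probabilities do not depend on the input, we obtain the exponential rate at every sample size (Theorem 3). For distributions with one dominant class, we find the exact limit and the order of the finite-sample excess (Theorem 4). That order changes abruptly around $n=K^2/\log K$.

**Structure of the paper.** Section 2 sets up the problem. Section 3 introduces the measures of size and reviews earlier work. Section 4 states the results and Section 5 concludes. Appendix A contains the proofs, and Appendix B lists the standard theorems they use.

## 2 Valid Credal Prediction

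Let $\mathcal X=\mathbb R^D$ and $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. Write $\Delta$ for the probability simplex on $\mathcal Y$, $d=K-1$ for its dimension and $e_1,\dots,e_K$ for its vertices. A distribution $P$ on $\mathcal X\times\mathcal Y$ has a marginal $P_X$ and conditional class probabilities $\pi_P(x)\in\Delta$. We drop the subscript when $P$ is clear. Logarithms are natural.

A *credal predictor* takes i.i.d. data $(X_i,Y_i)_{i\le n}$, independent auxiliary randomness and an input $x$, and returns a set $C(x)\subseteq\Delta$. The event $z\in C(x)$ is assumed jointly Borel. Our lower bounds allow arbitrary sets, including the empty set. All our constructions return convex sets.

**Definition 1 (Validity).** Let $\alpha\in(0,1)$. A credal predictor is *valid* if, for every $P$,
$$\Pr\{\pi_P(X)\in C(X)\}\ge1-\alpha,$$
where the data come from $P$ and $X\sim P_X$ is independent of them.

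Validity is required for all $P$. Size is evaluated at a particular $P$, usually one for which $P_X$ has no atoms. We call such a $P$ *nonatomic*.

## 3 Measures of Size and Earlier Guarantees

Several measures of the size of a credal set can be treated together.

**Definition 2 (Hitting measure).** A *hitting measure* is a functional $\Phi(C)=\Pr\{C\cap F\ne\emptyset\}$, where $F$ is a random nonempty compact subset of $\Delta$.

Throughout, $T$ denotes an independent uniform variable on $[0,1]$. For convex $C$, the definition includes the following measures.

- **Volume.** If $F$ is a uniformly random point, $\Phi$ is the volume $\nu$, normalized so that $\nu(\Delta)=1$.
- **Interval width.** If $F=\{z:z_J=T\}$ for a uniformly random class $J$, then $\Phi$ is the average gap between upper and lower class probabilities.
- **Entropy gap.** If $F$ consists of the distributions of entropy $T\log K$, then $\Phi$ is upper minus lower entropy, divided by $\log K$.
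- **Intrinsic volumes.** Random flat sections of $\Delta$ give the normalized intrinsic volumes, by Crofton's formula (Schneider, 2014).

The quantity we study is
$$V_n(P)=\inf\{\mathbb E\,\Phi(C(X)):\ C\text{ valid}\},$$
with the data and $X$ drawn from $P$. The infimum includes predictors designed with $P$ in mind, provided they remain valid everywhere else. Thus $V_n(P)$ measures what $n$ observations can *certify*, even given a perfect model. A lower bound on it applies to every learning method.

The closest work is Barber (2020), which treats length for $K=2$ and builds on an impossibility result of Vovk et al. (2005, Proposition 5.1). Theorem 1 extends her characterization, and Lemma 1 below is her resampling argument. Lee and Barber (2021) study scalar conditional means when the inputs have atoms.

Multiclass guarantees are available with richer supervision. Javanmardi et al. (2024) calibrate on distribution-valued labels, and Johnson et al. (2024) use two labels per input. Malloy et al. (2020) construct confidence regions of minimal average volume for a single multinomial parameter, without covariates.

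Our constructions use three existing devices: conformal e-values (Vovk, 2020), the randomized Markov inequality (Ramdas and Manole, 2023), and inverse sampling with exponential clocks (Huber, 2017). Theorem 4 exploits the sensitivity of a credal set's volume to small movements of its boundary, which was pointed out by Sale et al. (2023).

## 4 Geometry of Valid Credal Sets

### 4.1 One linear constraint is enough

For $w\in[0,\infty)^K$, the random set $\{z\in\Delta:w\cdot z\le T\}$ has expected size
$$\varphi(w)=\mathbb E\Big(1-\min_{z\in F}w\cdot z\Big)_+ .$$
The function $\varphi$ is convex, nonincreasing and 1-Lipschitz in the supremum norm. It also satisfies
$$\varphi(sw)\le\varphi(w)+(1-s)_+\qquad(s\ge0).\tag{1}$$
Sets of this form can be calibrated from ordinary labels, because $\mathbb E[w(X)\cdot\pi(X)]=\mathbb E\,w_Y(X)$.

**Proposition 1.** *Fix $W>0$ and a measurable $w:\mathcal X\to[0,W]^K$, and put $S=\sum_{i\le n}w_{Y_i}(X_i)$. The following predictor is valid:*
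$$C(x)=\Big\{z\in\Delta:\ w(x)\cdot z\le T\,\frac{S+W}{\alpha(n+1)}\Big\}.$$

Optimizing the weights leads to the convex program
$$L_\alpha(P)=\inf\big\{\mathbb E\,\varphi(w(X)):\ w:\mathcal X\to[0,\infty)^K\text{ measurable},\ \mathbb E\,w_Y(X)\le\alpha\big\}.$$
No other shape does better.

**Theorem 1.** *Let $\Phi$ be any hitting measure.*

1. *If $P$ is nonatomic, then $V_n(P)\ge L_\alpha(P)$ for every $n$.*
2. *There is one sequence of valid predictors $C_n$, each returning the intersection of $\Delta$ with a half-space, such that $\limsup_n\mathbb E\,\Phi(C_n(X))\le L_\alpha(P)$ for every $P$.*

*In particular, $V_n(P)\to L_\alpha(P)$ for every nonatomic $P$.*

A nonempty half-space section always contains a vertex of the simplex. The optimal sets therefore look quite different from small neighborhoods of an estimate.

### 4.2 The optimal volume

From now on $\Phi=\nu$. For $p\in\Delta$ and $a\ge0$, let
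$$\ell(p,a)=\inf\{\varphi(w):w\ge0,\ w\cdot p\le a\}.$$
Then $L_\alpha(P)$ is the infimum of $\mathbb E\,\ell(\pi(X),a(X))$ over allocations $a\ge0$ with $\mathbb E\,a(X)\le\alpha$.

Say that $P$ has *profile* $p$ if every $\pi(x)$ is a permutation of $p$. The permutation may depend on $x$ in any measurable way. In that case, undoing the permutations and applying Jensen's inequality gives
$$L_\alpha(P)=\ell(p,\alpha).\tag{2}$$

For $a\in(0,1)$, define the *water-filling* of $p$ by
$$\bar z_k=\min\{p_k/a,\ \omega\},\qquad \Pi(p,a)=\prod_{k=1}^K K\bar z_k,$$
where $\omega\ge1/K$ is the level at which $\sum_k\bar z_k=1$. Equivalently, $\Pi(p,a)$ is the maximum of $\prod_kKz_k$ over $z\in\Delta$ with $az\le p$.

**Theorem 2.** *For all $K\ge2$, $p\in\Delta$ and $a\in(0,1)$,*
$$\frac{1-a}{eK^2}\,\Pi(p,a)\ \le\ \ell(p,a)\ \le\ \Pi(p,a).$$

For fixed $a$, this determines the volume radius $\ell^{1/d}$ up to a factor $1+O(\log K/K)$.

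Note that $\Pi(p,a)<1$ exactly when some class has probability below $a/K$. Exponential savings in volume therefore require very unlikely classes. If instead $\pi_k(x)\ge b/K$ for all $k$ and $x$, the bound $\varphi(w)\ge1-\sum_kw_k/K$ gives $L_\alpha(P)\ge1-\alpha/b$. For example, at $\alpha=0.05$ and $b=1/2$, a valid predictor on nonatomic data must report at least 90% of the simplex on average, at every sample size.

### 4.3 The price of a finite sample in higher dimensions

With finite data, a valid predictor must also protect against distributions that it cannot yet distinguish from $P$. The next result says how much each of them matters.

**Theorem 3.** *Let $\alpha\le1/2$, and let $P$ be nonatomic with a strictly positive profile $p$. Put*
$$\Psi_n=\max_{q\in\Delta}\big\{\log\Pi(q,\alpha)-n\,\mathrm{KL}(q\|p)\big\},\qquad \Lambda=\log\frac K{\alpha\min_kp_k}.$$
*Then, for every $n\ge1$,*
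$$\Psi_n-\Lambda\sqrt{2K}-2\Lambda^2\ \le\ \log V_n(P)\ \le\ \Psi_n+\Lambda .$$

If $\alpha$ and $\min_kp_k$ are at least inverse polynomial in $K$, the error is $O(\sqrt K\log K)$. The optimal volume radius is then known up to a factor $1+o(1)$ as $K\to\infty$, uniformly in $n$.

Finer statements are possible when one class dominates, and here no common profile is needed. Suppose all class probabilities are positive, and let $k^*=k^*(x)$ be a most likely class. Define
$$G(x)=\prod_{k\ne k^*}\pi_k(x)^{1/K},\qquad a(x)=\frac{\alpha\,G(x)}{\mathbb E\,G(X)},\qquad w_k(x)=\frac{a(x)}{d\,\pi_k(x)}\,\mathbf 1\{k\ne k^*\}.\tag{3}$$

**Definition 3.** A nonatomic $P$ is *$W$-regular* if $a(x)\le1/4$ and $2\le w_k(x)\le W$ for all $x$ and all $k\ne k^*(x)$.

This describes an arbitrary labeling rule corrupted by a little noise, which may depend on the input and the class. For instance, $P$ is $(\alpha B/b^2)$-regular whenever it is nonatomic and $b\le d\,\pi_k(x)\le B$ for $k\ne k^*$, with $2B^2/b\le\alpha\le b/(4B)$.

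**Theorem 4.** *If $P$ is $W$-regular, then*
$$L_\alpha(P)=\frac1K\Big(\frac d\alpha\Big)^{d}\big(\mathbb E\,G(X)\big)^K.\tag{4}$$
*Moreover, there are an absolute constant $c_0>0$ and a constant $C_0=C_0(\alpha,W)$ such that the following hold.*

1. *If $n\log n\ge C_0K^2$, then*
$$1+\frac{c_0K^2}{n\log n}\ \le\ \frac{V_n(P)}{L_\alpha(P)}\ \le\ 1+\frac{C_0K^2}{n\log n}.$$
2. *If $C_0K\le n\le c_0K^2/\log K$, then*
$$e^{c_0K^2/n}\ \le\ \frac{V_n(P)}{L_\alpha(P)}\ \le\ e^{C_0K^2/n}.$$

A predictor may ignore data, so $V_n$ is nonincreasing in $n$. Hence, for fixed $\alpha$ and $W$, the least $n$ with $V_n(P)\le2L_\alpha(P)$ is $\Theta(K^2/\log K)$ as $K\to\infty$.

The square has a geometric explanation. Moving the cutting hyperplane outward by a fraction $h$ multiplies the volume by $(1+h)^d$, so its position must be certified to precision about $1/K$. The logarithm appears because points near the hyperplane need to be included only rarely. A predictor can reserve those inclusions for the samples that look least favorable to its model.

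**Example 1.** Let $\alpha\le1/4$, and suppose the correct label is replaced by a uniformly random wrong one with probability $0<\tau\le\alpha/2$. Then $L_\alpha(P)=(\tau/\alpha)^d/K$. For $K=2$ this is the binary optimum $\tau/(2\alpha)$. If $K\to\infty$ and $n/K\to\beta$, Theorem 3 gives
$$\frac1K\log V_n(P)\ \longrightarrow\ \max_{\tau\le s\le\alpha}\Big\{\log\frac s\alpha-\beta\,\mathrm{kl}(s\|\tau)\Big\},$$
where $\mathrm{kl}$ is the binary relative entropy.

**Example 2.** Let $d$ be even, and give half of the wrong classes probability $1.8\tau/d$ and the other half $0.2\tau/d$, with $3.6\tau\le\alpha\le1/4$. Using equal weights on the wrong classes, which amounts to bounding only their total probability, still gives limiting volume $(\tau/\alpha)^d/K$. By (4), the optimum is $0.6^d$ times this value. This reduction to a binary problem thus loses an exponential factor.

## 5 Conclusion

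Ordinary labels suffice to build valid credal sets for any number of classes, and one calibrated linear constraint per input is asymptotically optimal. The volume can be exponentially small, but only by excluding distributions that favor very unlikely classes. Even with a perfect model, reaching the optimal volume up to a constant factor can require nearly quadratically many observations in the number of classes.

The upper bounds in Theorems 3 and 4 use weights tuned to $P$, so they do not include the cost of learning the model. Theorem 1 does include learning, but gives no rate. Sharp rates for learning and certification together, under structural assumptions on $\pi$, remain open.

## References

- R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020. arXiv:2004.09477.
- D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
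- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- P. Hofman, T. Löhr, M. Muschalik, Y. Sale and E. Hüllermeier. Efficient credal prediction through decalibration. arXiv:2603.08495, 2026.
- M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.
- A. Javanmardi, D. Stutz and E. Hüllermeier. Conformalized credal set predictors. *NeurIPS*, 2024.
- D. Johnson, D. Tarlow, D. Duvenaud and C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.
- Y. Lee and R. F. Barber. Distribution-free inference for regression: Discrete, continuous, and in between. *NeurIPS*, 2021.
- T. Löhr, P. Hofman, F. Mohr and E. Hüllermeier. Credal prediction based on relative likelihood. *NeurIPS*, 2025.
- M. Malloy, A. Tripathy and R. Nowak. Optimal confidence regions for the multinomial parameter. arXiv:2002.01044, 2020.
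- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv preprint, 2023.
- Y. Sale, M. Caprio and E. Hüllermeier. Is the volume of a credal set a good measure for epistemic uncertainty? *UAI*, 2023.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.
- V. Vovk. Conformal e-prediction. arXiv preprint, 2020.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## Appendix A. Proofs

### Proof of Proposition 1

Let $(X,Y)$ be a fresh observation. Since $\Pr\{T<t\}\le t$, the probability of missing $\pi(X)$ is at most
$$\alpha\,\mathbb E\frac{(n+1)\,w(X)\cdot\pi(X)}{S+W}=\alpha\,\mathbb E\frac{(n+1)\,w_Y(X)}{S+W}\le\alpha\,\mathbb E\frac{(n+1)\,w_Y(X)}{S+w_Y(X)}\le\alpha .$$
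Here $0/0=0$, and the last step uses exchangeability of the $n+1$ scores. ∎

### Proof of Theorem 1

A *refinement* of $P$ is a pair $(X,Z)$ in $\mathcal X\times\Delta$ with $X\sim P_X$ and $\mathbb E[Z\mid X]=\pi_P(X)$. It is taken independent of the data and of the auxiliary randomness.

**Lemma 1** (after Barber, 2020). *If $C$ is valid and is trained on a nonatomic $P$, then $\Pr\{Z\notin C(X)\}\le\alpha$ for every refinement of $P$.*

*Proof.* Draw $N$ independent copies $(X^j,Z^j)$ of the refinement. The $X^j$ are almost surely distinct. Consider the distribution that picks a uniform index $j$ and returns $X^j$ with a label drawn from $Z^j$. Its conditional class probability at $X^j$ is $Z^j$.

Apply validity to this distribution and average over the $N$ copies. The $n+1$ sampled indices are distinct with probability at least $1-(n+1)^2/N$. Given that event, the training data are i.i.d. from $P$ and the test pair is an independent copy of $(X,Z)$. Therefore
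$$\big(1-(n+1)^2/N\big)\Pr\{Z\notin C(X)\}\le\alpha.$$
Let $N\to\infty$. ∎

**Lemma 2.** *Let $C$ be any credal predictor trained on $P$, valid or not, and let $\beta\in(0,1)$. If $\Pr\{Z\notin C(X)\}\le\beta$ for every refinement, then $\mathbb E\,\Phi(C(X))\ge L_\beta(P)$.*

*Proof.* Put $\mu(x,z)=\Pr\{z\notin C(x)\}$. Let $\hat\mu(x,p)$ be the supremum of $\sum_i\lambda_i\mu(x,z_i)$ over convex combinations $\sum_i\lambda_iz_i=p$. This function is concave in $p$, and $K+1$ points suffice by Carathéodory's theorem.

Set $r(x)=\hat\mu(x,\pi(x))$. By (B1), nearly optimal combinations can be chosen measurably in $x$. They define refinements, so $\mathbb E\,r(X)\le\beta$.

Fix $x$. Let $J$ be the support of $\pi(x)$ and $\Delta_J$ the corresponding face. The concave function $\hat\mu(x,\cdot)$ has a supporting affine function on $\Delta_J$ at the relative interior point $\pi(x)$. Thus there are $(w_k)_{k\in J}$ with
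$$w\cdot\pi(x)=r(x),\qquad \mu(x,z)\le w\cdot z\quad(z\in\Delta_J).$$
Taking $z=e_k$ shows that $w_k\ge0$. For each compact $F$, with $\min\emptyset=\infty$, it follows that
$$\Pr\{C(x)\cap F\ne\emptyset\}\ge\Big(1-\min_{z\in F\cap\Delta_J}w\cdot z\Big)_+ .$$

Extend $w$ to $w^M$ by setting its coordinates outside $J$ equal to $M$. By compactness, $\min_Fw^M\cdot z$ increases to $\min_{F\cap\Delta_J}w\cdot z$ as $M\to\infty$. Averaging over $F$ gives $\lim_M\varphi(w^M)\le\mathbb E\,\Phi(C(x))$.

Given $\varepsilon>0$, we can therefore let $w(x)$ be the first vector, in a fixed enumeration of the nonnegative rational vectors, such that
$$w(x)\cdot\pi(x)\le r(x)+\varepsilon,\qquad\varphi(w(x))\le\mathbb E\,\Phi(C(x))+\varepsilon.$$
This choice is measurable up to a null set. The function $\frac\beta{\beta+\varepsilon}w$ is feasible for $L_\beta(P)$. Apply (1) and let $\varepsilon\to0$. ∎

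Part 1 of the theorem follows from the two lemmas.

For part 2, call $\mathbb E\,w_Y(X)$ the *cost* of $w$ and $\mathbb E\,\varphi(w(X))$ its *size*. Fix a sequence $g_1=0,g_2,\dots$ that is uniformly dense in the continuous maps $\Delta\to[0,\infty)^K$.

For each $P$ and $\varepsilon>0$, some $g_{j_0}\circ\pi$ has cost strictly below $\alpha$ and size at most $L_\alpha(P)+\varepsilon$. To see this, start from a nearly optimal $w$ and truncate it at a high level. Replace it by its conditional expectation given $\pi(X)$, which preserves the cost and does not increase the size. Then shrink it slightly using (1), and approximate it in $L^1$ by a continuous function of $\pi(X)$.

Split the data into three parts of size $n'=\lfloor n/3\rfloor$, and put $W=n^{1/4}$.

- On the first part, compute the universally consistent estimate $\hat\pi$ of (B2).
- On the second part, consider the functions $g_j\circ\hat\pi$ with $j\le n$ and $\|g_j\|_\infty\le W$. Among those of empirical cost at most $\alpha$, choose $\hat w$ of least empirical size.
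- On the third part, apply Proposition 1 to $\hat w$.

For $n<3$, return $\Delta$. The predictor is valid by Proposition 1, applied conditionally on the first two parts.

By Hoeffding's inequality, all empirical costs and sizes in the second step are within $O_P(n^{-1/4}\sqrt{\log n})$ of their true values. By consistency, the cost and size of $g_{j_0}\circ\hat\pi$ converge in probability to those of $g_{j_0}\circ\pi$. Hence $\hat w$ has cost at most $\alpha+o_P(1)$ and size at most $L_\alpha(P)+\varepsilon+o_P(1)$.

On the third part, Hoeffding's inequality then gives $s:=\alpha(n'+1)/(S+W)\ge1-o_P(1)$. Given the data, the expected size of the output is $\mathbb E_X\varphi(s\hat w(X))$. The claim follows from (1) and $0\le\varphi\le1$. ∎

### Proof of Theorem 2

Integrating $e^{-u\cdot y}$ over the positive orthant in polar coordinates gives the classical identity
$$\int_\Delta(u\cdot z)^{-K}\,\nu(\mathrm dz)=\prod_ku_k^{-1}\qquad(u>0).\tag{5}$$
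If some $p_k=0$, then $\Pi=0$, and letting $w_k\to\infty$ shows that $\ell=0$. So assume $p>0$.

*Upper bound.* Put $v_k=1/\bar z_k-1/\omega\ge0$ and $\kappa=v\cdot\bar z=K-1/\omega$. Since $v_k>0$ only if $p_k=a\bar z_k$, we have $v\cdot p=a\kappa$. Markov's inequality and (5), with $u_k=1/\bar z_k$, give for $t\ge0$
$$\nu\{v\cdot z\le t\}\le(t+1/\omega)^K\prod_k\bar z_k=\Pi\,\Big(1+\frac{t-\kappa}K\Big)^K\le\Pi\,e^{t-\kappa}.\tag{6}$$
If $\kappa=0$, then $\Pi=1$ and there is nothing to prove. Otherwise $w=v/\kappa$ is feasible, and $\varphi(w)\le\nu\{v\cdot z\le\kappa\}\le\Pi$.

*Lower bound.* Let $w\ge0$ satisfy $w\cdot p\le a$. Then $w\cdot\bar z\le1$ and $w_0:=\min_kw_k\le a$. Put $A(t)=\nu\{w\cdot z\le t\}$. By (B3), $A^{1/d}$ is concave on $[w_0,\infty)$, so
$$\varphi(w)=\int_0^1A(t)\,\mathrm dt\ge A(1)\int_{w_0}^1\Big(\frac{t-w_0}{1-w_0}\Big)^d\mathrm dt\ge\frac{1-a}KA(1).$$
It remains to show that $\Pi\le eKA(1)$. This is clear if $A(1)=1$, because $\Pi\le1$.

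Otherwise $A^{1/d}$ has a supporting line at $1$ with positive slope. That line vanishes at some $t_1\le w_0$. The vector $u$ with $u_k=(w_k-t_1)/(1-t_1)\ge0$ then satisfies
$$u\cdot\bar z\le1,\qquad\nu\{u\cdot z\le s\}\le A(1)\,s^d\quad(s\ge0).$$
Let $\varepsilon=1/d$. The arithmetic–geometric mean inequality gives $\prod_kK\bar z_k(u_k+\varepsilon)\le(1+\varepsilon)^K$. By (5) and integration by parts,
$$\frac{\Pi}{(1+\varepsilon)^K}\le\int_\Delta(u\cdot z+\varepsilon)^{-K}\nu(\mathrm dz)\le A(1)\int_0^\infty\frac{Ks^d}{(s+\varepsilon)^{K+1}}\,\mathrm ds=\frac{A(1)}\varepsilon .$$
Finally, $(1+\varepsilon)^K/\varepsilon=K(1+1/d)^d\le eK$. ∎

### Proof of Theorem 3

Relabeling the classes separately at each $x$ preserves validity and volume. We may therefore assume $\pi(x)=p$.

Maximize $\sum_k\log(Kz_k)-n\,\mathrm{KL}(q\|p)$ over $z,q\in\Delta$ with $\alpha z\le q$. The optimal value is $\Psi_n$. A maximizer $(\bar z,q)$ has positive coordinates, and $\bar z$ is the water-filling of $q$ at level $a=\alpha$. Let $\omega,v,\kappa$ be the associated quantities from the previous proof.

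Since $\alpha<1$, some constraint $\alpha\bar z_j\le q_j$ is slack. The Karush–Kuhn–Tucker conditions in $z$ then identify $v_k$ as the multiplier of $z_k\le q_k/\alpha$. The conditions in $q$ give
$$q_k=\frac{p_ke^{b_k}}M,\qquad b_k=\frac{v_k}{\alpha n},\qquad M=\sum_kp_ke^{b_k}.$$
Since $v\cdot q=\alpha\kappa$,
$$n\,\mathrm{KL}(q\|p)=\kappa-n\log M.\tag{7}$$
At the slack index, $b_j=0$ and $q_j\ge\alpha\omega\ge\alpha/K$. Thus $M=p_j/q_j\le K/\alpha$, and so $0\le b_k=\log(Mq_k/p_k)\le\Lambda$ for all $k$. Write $B=\sum_{i\le n}b_{Y_i}$.

*Upper bound.* Apply Proposition 1 with $w=v$ and $W=\alpha n\Lambda$. The resulting set lies in $\{v\cdot z\le B+\Lambda\}$. By (6) and (7), its expected volume is at most
$$\Pi(q,\alpha)\,e^{\Lambda-\kappa}\,\mathbb E_Pe^B=\Pi(q,\alpha)\,e^{\Lambda-\kappa}M^n=e^{\Psi_n+\Lambda}.$$

*Lower bound.* Let $Q$ have marginal $P_X$ and class probabilities $q$. Under $Q$, the sum $B$ has mean $\kappa\le K$ and summands in $[0,\Lambda]$, hence variance at most $\Lambda K$. Put
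$$u=\Lambda\sqrt{2K}+\Lambda^2,\qquad\varepsilon=\frac{\alpha}{2K},\qquad\mathcal E=\{B\le\kappa+u\}.$$
Bernstein's inequality gives $Q^n(\mathcal E^c)\le e^{-\Lambda}\le\varepsilon$.

Given a valid $C$, let $C'$ equal $C$ on $\mathcal E$ and be empty otherwise. By Lemma 1, when trained on $Q$ it misses each refinement of $Q$ with probability at most $\alpha+\varepsilon$. Lemma 2, equation (2) and Theorem 2 yield
$$\mathbb E_Q\big[\nu(C(X))\mathbf 1_{\mathcal E}\big]\ge\frac{1-\alpha-\varepsilon}{eK^2}\,\Pi(q,\alpha+\varepsilon)\ge\frac{\Pi(q,\alpha)}{12K^2}.$$
For the last step, note that $1-\alpha-\varepsilon\ge3/8$. Also, the water level is nondecreasing in $a$, so passing from $\alpha$ to $\alpha+\varepsilon$ shrinks each coordinate of the water-filling by at most a factor $1+1/(2K)$.

On $\mathcal E$, equation (7) shows that $\log(\mathrm dQ^n/\mathrm dP^n)=B-n\log M\le n\,\mathrm{KL}(q\|p)+u$. Therefore
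$$\log\mathbb E_P\,\nu(C(X))\ge\Psi_n-u-\log(12K^2).$$
Since $e^\Lambda\ge2K^2\ge8$, we have $\log(12K^2)\le2\Lambda\le\Lambda^2$. ∎

### Proof of Theorem 4

Let $L$ denote the right side of (4), and let $a$ and $w$ be as in (3). Direct calculation gives
$$\mathbb E\,w_Y(X)=\mathbb E\,a(X)=\alpha,\qquad\prod_{k\ne k^*}w_k(x)^{-1}=\frac{a(x)}\alpha KL.$$
Put $\Delta_t(x)=\{z\in\Delta:w(x)\cdot z\le t\}$. For $t\le2$, this is the simplex with vertices $e_{k^*}$ and $e_{k^*}+(t/w_k)(e_k-e_{k^*})$, $k\ne k^*$. For larger $t$, it is contained in that simplex. Hence
$$\nu(\Delta_t(x))\le\frac{a(x)}\alpha KL\,t^d,\quad\text{with equality for }t\le2.\tag{8}$$

**Step 1: constraints on a valid predictor.** For $0<t\le2$, let $\sigma_{x,t}$ be the uniform distribution on the facet $\{w(x)\cdot z=t\}$ of $\Delta_t(x)$. Under it, coordinate $k\ne k^*$ has mean $t/(d\,w_k)=t\pi_k(x)/a(x)$. For a valid $C$, define
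$$f_t=\int\frac{a(x)}\alpha\,\sigma_{x,t}(C(x))\,P_X(\mathrm dx)\in[0,1].$$
This is a function of the data and the auxiliary randomness. Slicing $\Delta_2(x)$ and using (8),
$$\mathbb E_P\,\nu(C(X))\ge KL\int_0^2d\,t^{d-1}\,\mathbb E_Pf_t\,\mathrm dt.\tag{9}$$

Given $X=x$, let $Z$ be uniform on $\Delta_1(x)$ with probability $Ka(x)/d\le1/2$, and let $Z=e_{k^*}$ otherwise. This is a refinement of $P$. Lemma 1 gives
$$\frac{K\alpha}d\Big(1-\int_0^1d\,t^{d-1}\,\mathbb E_Pf_t\,\mathrm dt\Big)\le\alpha,$$
so the integral in parentheses is at least $1/K$. Then (9) becomes
$$\frac{\mathbb E_P\,\nu(C(X))}L\ge1+Kd\int_1^2t^{d-1}\,\mathbb E_Pf_t\,\mathrm dt.\tag{10}$$

For $\theta\in(1,2]$, obtain $P_\theta$ from $P$ by multiplying $\pi_k(x)$ by $\theta$ for all $k\ne k^*$ and adjusting $\pi_{k^*}(x)$. This is possible because $\sum_{k\ne k^*}\pi_k(x)\le a(x)/2\le1/8$.

For $t\in[1,2]$, draw $Z$ from $\sigma_{x,t}$ with probability $\theta a(x)/t\le1/2$, and let $Z=e_{k^*}$ otherwise. This is a refinement of $P_\theta$, so Lemma 1 gives
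$$\mathbb E_{P_\theta}f_t\ge1-t/\theta.\tag{11}$$

**Step 2: change of measure.** Write $\delta=\theta-1$. The likelihood ratio $\xi$ of one observation under $P_\theta$ relative to $P$ has mean 1 and satisfies $|\xi-1|\le\delta$. By Hoeffding's lemma, for $r>1$,
$$\mathbb E_P\,\xi^r\le\mathbb E_Pe^{r(\xi-1)}\le e^{r^2\delta^2/2}.$$
With $s=n\delta^2/2$, Hölder's inequality gives $\mathbb E_{P_\theta}f_t\le(\mathbb E_Pf_t)^{1-1/r}e^{rs}$.

Suppose $\mathbb E_{P_\theta}f_t\ge e^{-\lambda}$. Choosing $r=1+\sqrt{(\lambda+s)/s}$ yields
$$-\log\mathbb E_Pf_t\le\big(\sqrt{\lambda+s}+\sqrt s\big)^2\le\big(\sqrt\lambda+\delta\sqrt{2n}\big)^2.\tag{12}$$

**Step 3: the lower bounds.** First let $n\ge9$, $h=(n\log n)^{-1/2}$ and $\theta=1+2h$. For $t\in[1,1+h]$, inequality (11) allows $\lambda=\log(2/h)\le\log n$. By (12),
$$-\log\mathbb E_Pf_t\le\lambda+2\sqrt8+8/\log n\le\lambda+10.$$
Then (10) gives
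$$\frac{V_n(P)}L\ge1+\frac{e^{-10}}2Kd\,h^2\ge1+\frac{e^{-10}K^2}{4n\log n}.$$

Next let $K\ge6$ and $K\le n\le K^2$. Put $h=K/(64n)$ and $\theta=1+2h$. For $t\in[1+h,1+3h/2]$, inequality (11) allows $\lambda=\log(4/h)$. By (12), $\mathbb E_Pf_t\ge(h/4)^2e^{-16nh^2}$. On this interval we also have $t^{d-1}\ge e^{hK/2}$. Since $h\ge1/(64K)$, inequality (10) gives
$$\frac{V_n(P)}L\ge\frac{Kd\,h^3}{32}\,e^{hK/2-16nh^2}\ge\frac{2^{-24}}K\,e^{K^2/(256n)}.$$
For a small enough absolute $c_0$, the condition $K\le n\le c_0K^2/\log K$ forces $K\ge6$ and makes the last expression at least $e^{K^2/(512n)}$.

We can now verify (4). By (8), the feasible function $w$ has $\mathbb E\,\varphi(w(X))=L$, so $L_\alpha(P)\le L$. By (10), $V_n(P)\ge L$ for every $n$, and Theorem 1 gives $L_\alpha(P)\ge L$.

**Step 4: a predictor with a data-dependent random threshold.** Put $\rho=\alpha/W$ and $m=\lfloor n\rho/2\rfloor$. Taking $C_0$ large, we may assume $m\ge\max\{55,2K\}$ in both parts of the theorem.

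Let $H$ be the distribution function of $\mathrm{Gamma}(m,1)$, and put
$$\psi(y)=yH'(y)=\frac{y^me^{-y}}{(m-1)!}.$$
Let $y_0$ maximize $y(1-H(y))$, and put $\eta=H(y_0)$ and $t_0=1-\eta$. Then
$$\psi(y_0)=t_0,\qquad1-H(y)\le t_0y_0/y\quad(y>0).\tag{13}$$

Declare observation $i$ a *success* with probability $w_{Y_i}(X_i)/W$. Let $N$ be the index of the $m$-th success, or $n$ if there are fewer than $m$. With independent standard exponentials $E_i$, define
$$\Gamma=\rho\sum_{i\le N}E_i,\qquad R=\begin{cases}t_0y_0/\Gamma,&\Gamma\le y_0,\\ t_0T,&\Gamma>y_0,\end{cases}\qquad C(x)=\Delta_R(x).$$

To prove validity, take any distribution $P'$ and put $\theta=\mathbb E_{P'}w_Y(X)/\alpha$. If $\theta=0$, coverage is certain, so assume $\theta>0$. Extend the sample indefinitely, and define $\Gamma^\circ$ and $R^\circ$ without stopping at $n$. Since $\Gamma\le\Gamma^\circ$ and the threshold is nonincreasing in $\Gamma$, we have $R\ge R^\circ$.

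A geometric sum of independent exponentials is exponential, so $\theta\Gamma^\circ\sim\mathrm{Gamma}(m,1)$. By (13),
$$\Pr\{R^\circ<t\}\le1-H(\theta t_0y_0/t)\le t/\theta\qquad(t\ge t_0),$$
$$\Pr\{R^\circ<t\}=\frac t{t_0}\big(1-H(\theta y_0)\big)\le t/\theta\qquad(0\le t<t_0).$$
The probability of missing $\pi_{P'}(X)$ is therefore at most $\mathbb E_{P'}[w(X)\cdot\pi_{P'}(X)]/\theta=\alpha$.

**Step 5: $\eta$ is small.** The logarithm of a $\mathrm{Gamma}(m,1)$ variable has the log-concave density $s\mapsto\psi(e^s)$. By (B4), the ratio $\psi/(1-H)$ is nondecreasing. It equals 1 at $y_0$, while Stirling's bound gives $\psi(m)\ge\sqrt m/e>1$. Hence $y_0<m$.

Write $y_0=m(1-u)$. If $u\le1/2$, then
$$1\ge\psi(y_0)=\psi(m)\,e^{m(u+\log(1-u))}\ge\frac{\sqrt m}e\,e^{-mu^2}.$$
As $m\ge55$, this gives $mu^2\ge\frac14\log m$, that is, $m-y_0\ge\frac12\sqrt{m\log m}$. The same bound is immediate if $u>1/2$.

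Log-concavity also gives $\psi(y)\le\psi(y_0)(y/y_0)^{m-y_0}$. Thus
$$\eta=\int_0^{y_0}\frac{\psi(y)}y\,\mathrm dy\le\frac1{m-y_0}\le\frac2{\sqrt{m\log m}}.\tag{14}$$

**Step 6: the upper bounds.** Under $P$ we have $\theta=1$, and (8) gives $V_n(P)/L\le K\,\mathbb ER^d$.

By Chernoff's bound, fewer than $m$ successes occur with probability at most $e^{-n\rho/8}$. Given that event, $\Gamma/\rho\sim\mathrm{Gamma}(n,1)$ and $R\le\max\{1,m/\Gamma\}$. The conditional expectation of $R^d$ is then at most
$$1+\frac{(n/2)^d}{(n-1)\cdots(n-d)}\le2.$$
Outside that event, $R=R^\circ$. Therefore
$$V_n(P)/L\le K\,\mathbb E(R^\circ)^d+2Ke^{-n\rho/8}.\tag{15}$$

For part 1, a large $C_0$ and (14) ensure $K\eta\le1/2$. By (B4), $s\mapsto\log H(e^s)$ is concave. By (13), its slope at $\log y_0$ is $\gamma=t_0/\eta$, which exceeds $d$. Hence $H(y)\le\eta(y/y_0)^\gamma$, and
$$\mathbb E\big[(y_0/\Gamma^\circ)^d\,\mathbf 1\{\Gamma^\circ\le y_0\}\big]\le\frac{\eta\gamma}{\gamma-d}=\frac{t_0\eta}{1-K\eta}.$$
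The other branch has probability $t_0$, and $\mathbb ET^d=1/K$. Adding the two branches,
$$K\,\mathbb E(R^\circ)^d\le t_0^K\Big(1+\frac{K\eta}{1-K\eta}\Big)\le\frac{e^{-K\eta}}{1-K\eta}\le1+K^2\eta^2.$$
With (14) and (15), this gives
$$\frac{V_n(P)}L\le1+\frac{4K^2}{m\log m}+2Ke^{-n\rho/8}\le1+\frac{C_0K^2}{n\log n}.$$

For part 2, use $R^\circ\le\max\{1,m/\Gamma^\circ\}$ and, since $m\ge2K$,
$$\mathbb E(m/\Gamma^\circ)^d=\prod_{j=1}^d(1-j/m)^{-1}\le e^{K^2/m}.$$
Then (15) gives $V_n(P)/L\le K(3+e^{K^2/m})$. In this range $\log K\le K^2/n$, so the bound is at most $e^{C_0K^2/n}$. ∎

## Appendix B. Tools from Probability and Convex Geometry

**(B1) Measurable selection** (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Let $f$ be a bounded Borel function on a Borel subset of a product of two Euclidean spaces, and suppose every $x$-section is nonempty. Then $x\mapsto\sup_uf(x,u)$ is universally measurable. For every $\varepsilon>0$, there is a universally measurable selector that comes within $\varepsilon$ of this supremum.

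**(B2) Universal consistency** (Stone, 1977). There are nearest-neighbor estimators $\hat\pi:\mathbb R^D\to\Delta$ such that $\mathbb E\|\hat\pi(X)-\pi_P(X)\|_1\to0$ for every $P$.

**(B3) Brunn–Minkowski inequality** (Schneider, 2014). On nonempty compact convex subsets of $\mathbb R^d$, the $d$-th root of the volume is concave under Minkowski combinations.

**(B4) Log-concavity** (Prékopa, 1973). A log-concave density on $\mathbb R$ has a log-concave distribution function and a log-concave survival function.

**(B5) Concentration** (Boucheron et al., 2013). We use the following standard bounds.

- *Hoeffding's lemma:* a centered variable with $|\xi|\le\delta$ satisfies $\mathbb Ee^{r\xi}\le e^{r^2\delta^2/2}$.
- *Hoeffding's inequality:* an average of $n$ independent variables in $[0,W]$ deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/W^2}$.
- *Bernstein's inequality:* a sum of independent variables in $[0,b]$, with total variance at most $\sigma^2$, exceeds its mean by more than $\sqrt{2\sigma^2t}+bt$ with probability at most $e^{-t}$.
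- *Chernoff's bound:* a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
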